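# The Price of Dropping Elementarity in the Set Partitioning Formulation of the Pickup and Delivery Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column generation algorithms for the pickup and delivery problem with time windows price either elementary routes (SP1) or routes that may serve a request repeatedly (SP2). We ask how much of the elementary bound can be recovered by adding cuts to SP2, and determine the worst case up to constant factors for symmetric metric costs. With time windows and $n$ requests, the worst-case ratio of the two bounds is $\Theta(n)$, even when SP2 is strengthened by $k$-cycle elimination for fixed $k$ and by all the inequalities used by Røpke and Cordeau. Without time windows, and with at most $Q$ requests on board, subtour inequalities alone reduce the ratio to $O(\log Q)$, independently of $n$. Unit-demand instances with very many requests show that the other inequalities and cycle elimination cannot improve this order. In this setting the worst-case integrality gap is $\Theta(\log Q)$ for SP1 and $\Theta(\log^2 Q)$ for SP2 with cuts.

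**Keywords.** Pickup and delivery, column generation, elementary routes, valid inequalities, integrality gap.

## 1 Introduction

In the Pickup and Delivery Problem with Time Windows (PDPTW), capacitated vehicles carry loads from given origins to given destinations, and each location must be served within a prescribed interval. Branch-and-price algorithms for this problem bound the optimum by the linear relaxation of a set partitioning model whose columns are routes.

Two sets of columns have been used. Sol (1994) priced elementary routes. Dumas et al. (1991) allowed a request to be picked up again once it has been delivered. Following Røpke and Cordeau (2008), we call these pricing problems SP1 and SP2. Røpke and Cordeau added several families of valid inequalities to both relaxations. They proved that the fork and reachability inequalities are implied by SP1 but not by SP2, and found the two bounds to be close on their test instances. The only quantitative comparison they report is an example of Sol in which the SP2 bound is half of the SP1 bound.

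Their results raise a question that does not seem to have been studied: can cuts substitute for elementarity? Without cuts the ratio of the two bounds is unbounded for a simple reason, since a route that loops many times shares one journey from the depot among all its loops. Subtour inequalities forbid this, and it is not obvious what else SP2 can gain.

The closest work we know is that of You (2026) on the *ng*-route relaxation, in a model where each customer is a single node. You bounds the ratio to the elementary bound in terms of an instance-dependent parameter. You also obtains a bound within a factor of three of the optimum, for symmetric costs and a limit on the number of visits, by forcing an entry into suitable clusters. We show that once nodes are paired, forcing entries no longer gives a constant factor.

Related results exist for the dial-a-ride problem without time windows. The classical tour and flow bounds can be polynomially far from the optimum (Charikar and Raghavachari, 1998). Gupta et al. (2010) showed that a feasible route can be split into batches, each picked up and then delivered, at a loss of $O(\log n)$. Zhao and Xiao (2026) give recent approximation and hardness results. These papers do not consider routes that serve a request repeatedly.

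This paper makes three contributions, all for symmetric metric costs. Let $m$ bound the number of requests on board.

First, we prove that any SP2 route can be split into elementary closed trips whose total length is $O(\log m)$ times its own. Hence, without time windows, SP2 with subtour inequalities is within $O(\log m)$ of SP1 and within $O(\log^2 m)$ of the optimum.

Second, we construct instances with unit demands and no time windows on which both factors are attained. The SP2 solution satisfies all the inequalities of Røpke and Cordeau and has no short cycles. Dropping elementarity therefore squares the worst-case integrality gap, as a function of the capacity.

Third, we show that with time windows the worst-case ratio under the same strengthenings is $\Theta(n)$.

Section 2 defines the relaxations, and Section 3 proves the upper bounds. Section 4 shows how a fractional solution can be made to satisfy all the inequalities at once. The worst-case instances are built in Section 5, and Section 6 concludes.

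## 2 Mathematical Formulation

### 2.1 Notation

Request $i$ has a pickup node $i\in P=\{1,\dots,n\}$, a delivery node $n+i\in D$ and a positive demand. The depot nodes $0$ and $2n+1$ are at the same place. The fleet is unlimited and each vehicle has capacity $Q$. We assume throughout that the instance is feasible, that the costs $c_{ij}\ge0$ are symmetric, and that costs and travel times satisfy the triangle inequality. Let $m\ge2$ be an upper bound on the number of requests that fit in a vehicle together. For unit demands and $Q\ge2$ we take $m=Q$.

An *SP2 route* goes from $0$ to $2n+1$ and respects the capacity and the time windows. Its visits to $i$ and $n+i$ alternate, starting with $i$ and ending with $n+i$. A *service* is a visit to $i$ together with the next visit to $n+i$. An *SP1 route* has at most one service of each request. Deleting a service preserves feasibility and does not increase the cost.

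Røpke and Cordeau also exclude the arcs $(n+i,i)$. Allowing them only strengthens our upper bounds, and the solutions that establish our lower bounds do not use them.

### 2.2 Set partitioning relaxations

Let route $r$ have cost $c_r$ and contain $a_{ir}$ services of request $i$. The master problem is

$$\inf\Big\{\sum_r c_ry_r \;:\; \sum_r a_{ir}y_r=1\ \ \forall i\in P,\ \ y\ge0\Big\},\tag{1}$$

where $y$ has finite support. Let $x_{uv}$ be the flow that $y$ induces on arc $(u,v)$. One unit of flow enters and leaves each node of $P\cup D$. For $S\subseteq P\cup D$, the sets $\delta^+(S)$ and $\delta^-(S)$ of leaving and entering arcs thus carry equal flow. We compare four values:

- $z^*$ is the integer optimum.
- $z_1$ is the value of (1) over SP1 routes.
- $z_2^{\rm sub}$ is its value over SP2 routes, with the *subtour inequalities* $x(\delta^+(S))\ge1$ for all nonempty $S\subseteq P\cup D$.
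- $z_2^{\rm all}$ is its value over SP2 routes having no cycle of at most $k$ arcs (Irnich and Villeneuve, 2006), with all the inequalities of Section 2.3. Here $k\ge2$ is a fixed even integer.

Clearly $z_2^{\rm sub}\le z_2^{\rm all}\le z^*$. An SP1 solution satisfies the subtour inequalities, because the routes through any node have total weight one. Hence $z_2^{\rm sub}\le z_1\le z^*$.

**Lemma 1.** If a solution of (1) has cost $z$ and satisfies the subtour inequalities, then some closed tour through all nodes has length $\tau\le2z$. Moreover, $\sum_{i\in P}c_{i,n+i}\le mz$.

**Proof.** Identify the two depot nodes and ignore arc directions. Every cut then has value at least two, so $x$ dominates a convex combination of spanning trees by the tree packing theorem (Nash-Williams, 1961). Doubling a minimum spanning tree gives the tour. The second claim holds because each service of $i$ rides at least $c_{i,n+i}$, and at most $m$ services ride together. □

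### 2.3 Valid inequalities

The following families are those of Røpke and Cordeau (2008, Section 4), who give their origins. A path is *feasible* if it is part of an SP1 route.

*Infeasible path inequalities.* If $(v_1,\dots,v_\rho)$ is infeasible, then $\sum_{h<\rho}x_{v_hv_{h+1}}\le\rho-2$. The right-hand side becomes $\rho-3$ if the path runs from $i$ to $n+i$ and is infeasible because of time windows.

*Fork inequalities.* Take a path $(v_1,\dots,v_\rho)$ in $P\cup D$ and sets $S,T_1,\dots,T_\rho\subseteq P\cup D$ with $v_{h+1}\notin T_h$. If $(u,v_1,\dots,v_h,w)$ is infeasible for all $h$, $u\in S$ and $w\in T_h$, then

$$x(S,v_1)+\sum_{h<\rho}x_{v_hv_{h+1}}+\sum_{h\le\rho}x(v_h,T_h)\le\rho.\tag{2}$$

The mirror image of (2), with all arcs reversed, is included.

*Rounded capacity inequalities.* If $q^-$ and $q^+$ are the total demands that must be carried into and out of $S$, then $x(\delta^+(S))\ge\max\{1,\lceil q^-/Q\rceil,\lceil q^+/Q\rceil\}$.

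*2-path inequalities.* If no SP1 route visits the nodes of $S$ consecutively, then $x(\delta^+(S))\ge2$.

*Reachability inequalities.* Let $A_v^-$ be the set of arcs on feasible paths from $0$ to $v$. If no two nodes of $T\subseteq S$ can share a route, then $x(\delta^-(S)\cap\bigcup_{v\in T}A_v^-)\ge|T|$. The mirror image is again included.

The precedence and strengthened precedence inequalities need not be listed, as SP2 implies them (Røpke and Cordeau, 2008, Propositions 9 and 10).

## 3 Upper Bounds Without Time Windows

In this section there are no time windows. A *trip* is a sequence of nodes that serves some requests once each, subject to precedence and capacity. Its cost is the length of the closed tour through these nodes, without the depot.

### 3.1 Replacing a route by a tree

The following construction borrows the shortcutting idea of Khuller et al. (1995).

**Lemma 2.** Let $v_1,\dots,v_p$ be the successive visits of an SP2 route $r$ to $P\cup D$. There is a rooted tree on these visits, with edge lengths given by $c$, such that:

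(i) $v_1,\dots,v_p$ is a depth-first order;

(ii) the total length $T$ is at most $2c_r$;

(iii) the tree distance from a visit $v$ to any ancestor $b$ is at most $2c_{bv}$.

**Proof.** Let $v_1$ be the root and let $d$ denote depth, measured in length. Attach $v_h$ to the vertex $a$ on the path from the root to $v_{h-1}$ that minimizes $d(a)+2c_{av_h}$. This gives (i). For every $b$ on that path,

$$d(v_h)+c_{av_h}\le d(b)+2c_{bv_h}.$$

Taking for $b$ an ancestor of $v_h$ gives (iii). Taking $b=v_{h-1}$ and summing over $h$ gives (ii). □

### 3.2 Splitting a route into trips

**Proposition 1.** The services of an SP2 route $r$ can be partitioned into trips of total cost $O(\log m)\,c_r$.

**Proof.** Traverse the tree of Lemma 2 depth first at unit speed, which takes time $2T$. For a service $s$, let $P_s$ be the tree path between its two visits. Its *ride* is the time interval between the first arrivals at these visits. Let $\ell_s$ be the length of the ride. The traversal covers $P_s$ during the ride, and

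$$\sum_s\ell_s\le2mT.\tag{3}$$

We use two observations. First, each tree edge lies on $P_s$ for at most two services of any one request. Indeed, the visits below the edge form an interval of the route, and such a service is on board at the start or at the end of this interval.

Second, services of distinct requests can be performed by trips of total cost at most twice the length of $\bigcup P_s$. It suffices to use one trip per component of this union, in the order of $r$.

We therefore form groups that contain at most four services of each request, and show that their unions $\bigcup P_s$ have total length $O(\log m)\,T$.

*Spines.* Use the long-path decomposition of the tree: start at the root, follow a longest descending path, and repeat in each branch left over. Call these paths *spines*. A spine other than the first includes the edge that attaches it to its parent spine, but not the attachment vertex. A descending path that begins with the first edge of a spine $A$ has length at most the length $|A|$ of that spine. No spine is longer than its parent.

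Let $A_s$ be the spine containing the highest vertex of $P_s$. The path $P_s$ consists of a *middle* of length $\mu_s$ on $A_s$ and at most two *legs*. Each leg descends from an end of the middle into a child spine of $A_s$. Let $h_s$ be the larger length of these child spines, with $h_s=0$ if there is no leg. Each leg has length at most $h_s$. Call $s$ *straight* if $\mu_s>16h_s$, and *bent* otherwise.

*Groups.* Straight services with the same spine $A_s$ form a group. Consider those of one request $i$, and put $\gamma=c_{i,n+i}$. By Lemma 2(iii), $\gamma\ge\mu_s/2-2h_s>6h_s$. Therefore $h_s<\gamma/6$ and $\mu_s\ge\gamma-2h_s>2\gamma/3$.

The pickup-side ends of the middles are all at cost less than $\gamma/6$ from node $i$. By Lemma 2(iii), they lie on a subpath of the spine of length less than $2\gamma/3$. Each middle is longer than this subpath, so it uses one of the two spine edges adjacent to it. By the first observation, the group has at most four services of $i$.

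A bent service with $\ell_s=0$ forms its own group, at no cost. Any other bent service has a *class* $j\in\mathbb Z$, defined by $2^{j-1}<\ell_s\le2^j$. Group the services of class $j$ according to the first multiple of $2^{j-1}$ in the interior of their ride. The members of a group are on board together, so their requests are distinct.

The rides of the group with multiple $a2^{j-1}$ lie in $[(a-1)2^{j-1},(a+2)2^{j-1}]$, and the traversal passes over each edge twice. Hence almost every point of the tree is used by at most six groups of each class.

*Parts paid for individually.* If $s$ is bent and $h_s\le\ell_s/m$, set aside all of $P_s$, whose length is at most $18\ell_s/m$. For every other service, set aside the part of each leg that lies on spines of length at most $\ell_s/m$. This part begins with the first edge of such a spine, so its length is at most $\ell_s/m$. By (3), the total length set aside is at most $36T$. We now bound what remains.

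*Straight groups.* The middles contribute at most $T$. Suppose that a remaining part of a leg of $s$ lies on a spine $A$, and let $A'$ be the child of $A_s$ leading to $A$. Then $|A|>\ell_s/m\ge\mu_s/m>16h_s/m$, so that

$$|A|\le|A'|<m|A|/16\qquad\text{and}\qquad|A_s|>16|A'|.$$

Lengths do not decrease along the ancestors of $A$. At most $1+\log_{16}m$ ancestors can therefore play the role of $A_s$, and the legs contribute at most $(1+\log_{16}m)T$.

*Bent groups.* For each spine $A$ with $|A|>2^{j-1}/m$, mark its initial part of length $\min\{|A|,2^j\}$. Also mark the points of its parent spine within distance $\min\{16|A|,2^j\}$ of the attachment vertex.

The first kind of mark covers the remaining legs of class $j$. The second kind covers the remaining middles, as we see by taking for $A$ the child spine of length $h_s$. Over all classes, the length marked on account of $A$ is at most

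$$\sum_{j:\,2^j<2m|A|}3\min\{16|A|,2^j\}\le3\,(32+16\log_2m)\,|A|.$$

Summing over $A$ and multiplying by six gives $O(\log m)\,T$. □

### 3.3 Comparing the bounds

**Proposition 2.** Without time windows,

$$z_1=O(\log m)\,z_2^{\rm sub}\qquad\text{and}\qquad z^*\le(\ln m+4)\,z_1.$$

**Proof.** Let $y$ be an SP2 solution of cost $z$ that satisfies the subtour inequalities. Split each route $r$ by Proposition 1, and select each of its trips independently with probability $y_r$. Every request lies in a selected trip with probability at least $1-1/e$.

Follow the tour of Lemma 1. On reaching the first node of a selected trip, perform that trip and return to the node, skipping requests already served. The result is a random SP1 route of expected cost $O(\log m)\,z$. Its distribution, multiplied by $e/(e-1)$, covers every request at least once. Deleting the excess services gives a solution of (1).

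The second bound is standard randomized rounding. Select each route of an optimal SP1 solution independently with probability $\min\{1,y_r\ln m\}$, and delete duplicate services. A request is missed with probability at most $1/m$. Serve the missed requests by single-request trips inserted in the tour of Lemma 1. By that lemma, the expected total cost is at most $z_1\ln m+2z_1+2z_1$. □

## 4 Satisfying the Valid Inequalities

This section shows that, in suitable instances, all the inequalities of Section 2.3 can be met for the price of four tours.

Consider an instance with unit demands and zero service durations, in which the depot has no time window. We *pad* it by adding, for each node $v\in P\cup D$, a *pool* of $18k$ dummy requests. These have unit demand, both nodes at the position of $v$, zero service durations and no time windows. Padding does not decrease $z^*$ or $z_1$.

Call an instance *loose* if any four requests can be served by one route in any order that respects precedence. In a loose instance, a sequence of at most four nodes of $P\cup D$ is infeasible only if it repeats a node or puts a delivery before its own pickup.

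Let $y$ be an SP2 solution of the original instance with cost $z$ and loads at most $Q/2-2$. Let $\tau$ be the length of a closed tour through all nodes. A *block* serves $k$ dummies in consecutive pairs, each pair $a,b$ in the order pickup $a$, pickup $b$, delivery $a$, delivery $b$. We build a solution of the padded instance in three steps.

1. In every route, precede each visit to $v$ by a block on the first $k$ dummies of its pool, and follow it by a block on the next $k$.
2. Add, with weight 4, a route that follows the tour and serves $4k$ dummies of each pool in blocks.
3. Average over all permutations of the dummies within each pool.

Each pool receives $2k+16k$ services, so the result solves (1). It has cost $z+4\tau$ and loads at most $Q/2$. A whole block separates any two visits to the same node, so there is no cycle of at most $k$ arcs. Let $x$ be the arc flow, and put $\epsilon=1/35$.

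**Lemma 3.** Arcs within $P\cup D$ have flow at most $\epsilon$, and depot arcs have flow at most $1/7$. Moreover, $x(\delta^+(S))\ge2$ whenever $|S|\ge3$.

**Proof.** Every arc used within $P\cup D$ joins a dummy node to a node of another request. By symmetry it is one of at least $18k-1\ge35$ arcs of equal flow at that other node. The flow from the depot into a pool is at most $1+4$ and is spread over at least 36 arcs. The same holds for the flow back to the depot.

If $3\le|S|\le9$, then $x(\delta^+(S))\ge|S|(1-8\epsilon)\ge2$. If $S$ contains nodes of three dummies, a random image of the route of step 2 misses all three with probability at most $(7/9)^3<1/2$. These routes then contribute at least 2.

In the remaining case, $S$ has at most four dummy nodes and at least six original nodes. The original nodes send all their flow to dummy nodes, and at most four units of it stay in $S$. □

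**Proposition 3.** If the padded instance is loose, it satisfies $z_2^{\rm all}\le z+4\tau$.

**Proof.** We verify each family for $x$.

*Infeasible paths.* Infeasible arcs have no flow, and $(\rho-1)/7\le\rho-2$ for $\rho\ge3$. By looseness, the strengthened form requires $\rho\ge4$, and then $(\rho-1)/7\le\rho-3$.

*Rounded capacity and 2-path inequalities.* We have $x(\delta^+(S))\ge1$ for all nonempty $S$. Since loads are at most $Q/2$, we also have $x(\delta^+(S))\ge2\beta$, where $\beta=\max\{q^-,q^+\}/Q$. Now $\max\{1,2\beta\}\ge\lceil\beta\rceil$. By looseness, a 2-path inequality requires $|S|\ge3$, so Lemma 3 applies.

*Reachability.* By looseness, $T$ is a single node $v$. Also, every arc of $\delta^-(S)$ with positive flow belongs to $A_v^-$, except when $v$ is a pickup and the arc is incident to $n+v$. The exceptions either all enter or all leave $n+v$, so they carry at most one unit. Lemma 3 thus settles the case $|S|\ge3$.

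If $S=\{v\}$, or if $v$ is a pickup and $S=\{v,n+v\}$, the arcs entering $v$ supply one unit. For any other $S=\{v,w\}$, the arcs of $\delta^-(S)\cap A_v^-$ carry at least $(1-\epsilon)+(1-2\epsilon)$.

*Forks.* Let $e_h$ be the flow leaving $v_h$ on arcs that do not appear in the two sums of (2). Then (2) states that $x(S,v_1)\le\sum_he_h$. Let $S'=\{u\in S:x_{uv_1}>0\}$, which we may assume to be nonempty.

A feasible path with at most three nodes becomes infeasible only by appending one of its nodes or one of their pickups. In particular $|T_1|\le4$. If $|S'|\le2$, then $x(S,v_1)\le2\epsilon\le1-5\epsilon\le e_1$.

Suppose that $|S'|\ge3$. For each $w\in P\cup D$ with $x_{v_1w}>0$, some $u\in S'$ is neither $w$ nor the delivery of $w$. The path $(u,v_1,w)$ is then feasible, so $x(v_1,T_1)=0$. It follows that $e_1=1$ unless $\rho\ge2$ and $x_{v_1v_2}>0$. In that case some $(u,v_1,v_2)$ is feasible, so $|T_2|\le6$ and $e_1+e_2\ge(1-\epsilon)+(1-7\epsilon)\ge1$.

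The mirror images follow by reversing arcs and exchanging pickups with deliveries. □

## 5 Worst-Case Instances

### 5.1 With time windows

**Proposition 4.** Every instance satisfies $z^*\le2n\,z_2^{\rm sub}$. For fixed $k$, there are arbitrarily large instances with time windows, unit demands and $Q=6$ for which $z_1=\Omega(n)\,z_2^{\rm all}$.

**Proof.** A route serving one request costs no more than the tour of Lemma 1. This gives the first claim.

For the second, take $M$ sites at mutual distance 1 and at distance $M$ from the depot. Travel times equal distances. Each site holds both nodes of one request, with time windows $[M,M+7]$ and zero service durations. For each site, give weight $1/M$ to the route that serves its request $M$ times. This solution costs $2M$, and $\tau\le3M$. The padded instance is loose and has $n=(1+36k)M$ requests, so $z_2^{\rm all}\le14M$.

An SP1 route serves at most eight original requests and costs at least $2M$. Hence $z_1\ge M^2/4$. □

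### 5.2 A construction without time windows

We use a graph similar to the diamond graphs of Imase and Waxman (1991). It carries requests on $J$ levels. An SP2 route can work efficiently on all levels at once, because it repeats the coarse ones. An elementary route is efficient on only a few levels at a time. Sharing requests at random among many copies of the graph then creates, on each level, a set covering gap of order $J$.

Let $Q$ be large, and let $K=2^J$ be the largest power of two with $K^{10}\le Q$. Put

$$\lambda=K^4,\qquad\Lambda=K^5\lambda,\qquad\eta=1/Q,\qquad g=6\Lambda Q+1,\qquad t=J/50.$$

*The graph $X$.* A position $p\in\{0,\dots,\lambda\}$ has *level* 0 if $K$ divides $p$. It has level $j\in\{1,\dots,J\}$ if it is an odd multiple of $2^{J-j}$. A position of level $j$ holds the $2^j$ vertices $(p,a)$, $a\in\mathbb Z/2^j\mathbb Z$. For an integer $a$, *sweep* $a$ is the path with unit edges that visits, for $p=0,\dots,\lambda$, the vertex at position $p$ given by the residue of $a$.

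The graph $X$ is the union of all sweeps. Its diameter is at most $\lambda$, since all sweeps have the same two ends. For $1\le j\le J$, let $V_j$ be the set of vertices of level $j$, and put

$$\sigma_j=2^{J-j+1},\qquad N_j=|V_j|=4^jK^3/2,\qquad W_j=\sigma_jN_j=2^j\lambda.$$

**Lemma 4.** Distinct vertices of $V_j$ are at distance at least $\sigma_j$.

**Proof.** Distinct positions of level $j$ differ by at least $\sigma_j$. Consider two vertices at the same position $p$. Every position at distance less than $\sigma_j/2$ from $p$ has level at least $j$, and the edges among these positions preserve the second coordinate modulo $2^j$. A path between the two vertices must therefore reach $p\pm\sigma_j/2$ and come back. □

*Gadgets and requests.* A *gadget* $B$ consists of two copies $X_B^+$ and $X_B^-$ of $X$. The vertex $(0,0)$ of each copy is joined to the depot by an edge of length $\lambda$. Take $G$ gadgets, where $G$ is a multiple of $2K^2$ that is sufficiently large in terms of $Q$.

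A *slot* of level $j$ is a pair $(u,v)\in V_j\times V_j$. There are $\sum_jN_j^2\le Q/2-2$ slots. For each slot $(u,v)$ of level $j$, partition the gadgets into classes of size $\Delta_j=2^jK$.

Each class is a request with unit demand. Its pickup is a new vertex, joined by an edge of length $\eta$ to the vertex $u$ of $X_B^+$ for every $B$ in the class. Its delivery is joined in the same way to $v$ in every $X_B^-$ of the class. We call these edges *links*. The number of requests of level $j$ is

$$n_j=GN_j^2/\Delta_j\ge2GK^5.$$

The *incidence graph* is the bipartite graph joining each request to the gadgets of its class. A *rectangle* of level $j$ is a triple $(B,U,U')$ with $U,U'\subseteq V_j$. It has *area* $|U||U'|$ and *covers* the requests of $B$ whose slots lie in $U\times U'$.

**Lemma 5.** The partitions can be chosen so that the following hold.

(a) At most $\sqrt G$ requests lie on cycles of the incidence graph that pass through at most $g$ gadgets.

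(b) For each $j$, any family of at most $R_j=K^{3/2}tG/\Delta_j$ rectangles of level $j$, with total area at most $tn_j$, leaves at least $K^{-1/4}n_j/8$ requests of that level uncovered.

**Proof.** Choose the partitions independently and uniformly at random. A cycle through $h\le g$ gadgets is specified by $h$ gadgets and $h$ slots. It requires $h$ pairs of gadgets to share a class, and pairs with the same slot are disjoint. The expected number of such cycles is thus at most $(GQ)^h\big(K^2/(G-2g)\big)^h$, which is bounded as $G\to\infty$. By Markov's inequality, (a) holds with probability tending to one.

For (b), fix $j$ and a family. For a slot $s$, let $\Gamma_s$ be the set of gadgets that have a rectangle containing $s$. By the area bound, at least half of the slots satisfy $|\Gamma_s|\le2tG/\Delta_j$. For each such slot, draw the first $G/(2\Delta_j)$ classes one gadget at a time. At least $G/2$ gadgets remain at every draw, so each class avoids $\Gamma_s$ with conditional probability at least

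$$(1-4t/\Delta_j)^{\Delta_j}\ge e^{-8t}\ge K^{-1/4}.$$

There are at least $n_j/4$ such trials. By the Chernoff bound, the family violates (b) with probability at most $\exp(-K^{-1/4}n_j/32)$.

There are $G4^{N_j}$ rectangles. Since $G/R_j\le K^2$ and $N_j\ge2K^3$, the number of families is at most

$$\big(eG4^{N_j}/R_j\big)^{R_j}\le\exp(2N_jR_j)\le\exp(tK^{-3/2}n_j).$$

As $K$ is large, a union bound shows that (b) also holds with probability tending to one. □

Fix such partitions. Following the deletion method of Erdős (1959), remove the requests counted in (a), together with their links. The remaining requests, with shortest path costs and capacity $Q$, form our instance. Put $Z_0=G\lambda/K=GK^3$.

### 5.3 The fractional solution

**Lemma 6.** The instance has an SP2 solution of cost at most $17Z_0$ with loads at most $Q/2-2$. It also has a closed tour of length $O(Z_0)$ through all nodes.

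**Proof.** The route of gadget $B$ has $2K$ rounds. In round $a=0,\dots,2K-1$ it follows sweep $a$ of $X_B^+$ and then sweep $a$ of $X_B^-$, each from and back to the position of the depot. During the first $K$ rounds, it picks up all requests linked to the vertices that it passes in $X_B^+$. During every round, it delivers all requests on board that are linked to the vertices it passes in $X_B^-$.

Each vertex of $V_j$ is passed once every $2^j$ rounds. Pickups and deliveries of a request therefore alternate, and each level-$j$ request of $B$ is served $K/2^j$ times. The load never exceeds the number of slots. The cost is at most $16K\lambda+4\eta KQ\le17K\lambda$. Give each of the $G$ routes weight $K^{-2}$. Every request is then served $\Delta_j(K/2^j)K^{-2}=1$ time, and the total cost is at most $17Z_0$.

For the tour, consider the components of the graph formed by the links, which have total length at most $G$. Suppose that a vertex of level $j$ has lost none of its $N_j$ links. As the incidence graph has no 4-cycle, its component contains at least $N_j\Delta_j/2$ vertices of level $j$. The number of components containing such a vertex is at most

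$$\sum_j\frac{2GN_j}{N_j\Delta_j/2}\le\frac{4G}{K}.$$

There are at most $2K^2\sqrt G$ other components. Join each component to the depot by a path of length at most $2\lambda$, and double all edges. □

### 5.4 Integer solutions

**Lemma 7.** The instance satisfies $z^*>Z$, where $Z=J^2Z_0/6600$.

**Proof.** Suppose that a feasible solution costs at most $Z$. Concatenate its routes into one walk in the graph. Cut the walk into at most $2Z/\Lambda$ segments, each of length at most $\Lambda+\lambda$. At most $Q$ requests are on board at each cut, and every other request is served within one segment.

*The subgraph of a segment.* Let $H$ be the subgraph traversed by a segment, together with a shortest path joining it to the depot. Its length is at most $2\Lambda$. Each component of $H$ minus the depot is attached by an edge of length $\lambda$, so there are at most $2K^5$ components.

A *half* of gadget $B$ is $X_B^+$ or $X_B^-$, together with its links and their end vertices. While some half meets two components, add to $H$ a path inside that half joining them. Each path has length at most $2\lambda$ and reduces the number of components. In the end $H$ has length at most $6\Lambda$, and thus has edges in fewer than $g$ gadgets.

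Now $H$ meets each half in a connected subgraph, or not at all. Otherwise, a path of $H$ avoiding the depot would leave the half at one request and return at another. This would give a cycle through at most $g$ gadgets in the incidence graph.

Call a request *reached* if both its nodes are in $H$. Call it *isolated* if, in addition, it shares no gadget with another reached request.

Suppose that two reached requests $i$ and $i'$ have their pickups in the same component and their deliveries in the same component. These components give two walks from $i$ to $i'$ in the incidence graph, both using only gadgets in which $H$ has an edge. Those gadgets and their requests form a forest. Both walks therefore pass through the request that follows $i$ on the unique path to $i'$. That request is reached, so $i$ is not isolated. It follows that a segment has at most $(2K^5)^2$ isolated requests.

Call a request *exceptional* if it was deleted, is on board at a cut, or is isolated in the segment that serves it. The number of exceptional requests is at most

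$$\sqrt G+(Q+4K^{10})\,2Z/\Lambda=O(J^2K^4G).\tag{4}$$

*Pieces.* A *piece* is a pair formed by a segment and a gadget $B$ that has at least two requests reached by the segment. For a piece, $H\cap X_B^+$ and $H\cap X_B^-$ are connected, and they contain the vertices linked to the reached requests of $B$. Let $L$ be their total length. Two requests of $B$ have different slots, so $L\ge1$. Summing over all pieces gives $\sum L\le12Z$.

For each $j$, the piece defines a rectangle $(B,U,U')$, where $U$ and $U'$ are the vertices of level $j$ in these two subgraphs. Every request that is not exceptional is covered by one of these rectangles.

If $|U|\ge2$, Lemma 4 shows that the open balls of radius $\sigma_j/2$ around the vertices of $U$ are disjoint. Each of them contains at least length $\sigma_j/2$ of $H\cap X_B^+$. The same applies to $U'$. Hence

$$|U|,|U'|\le\max\{1,\alpha_jN_j\},\qquad\text{where }\alpha_j=\min\{1,2L/W_j\}.$$

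Since $W_j$ doubles from one level to the next, every piece satisfies

$$\sum_jW_j\alpha_j^{3/2}=\sum_{W_j\le2L}W_j+\sum_{W_j>2L}(2L)^{3/2}W_j^{-1/2}\le4L+7L.$$

Summing over pieces and averaging over levels, we find a level $j$ for which

$$\sum_{\text{pieces}}\alpha_j^{3/2}\le\frac{132Z}{JW_j}=\frac{tG}{\Delta_j}.\tag{5}$$

*The contradiction.* Call a piece *large* if $\alpha_j\ge1/K$. By (5), there are at most $R_j$ large pieces. Their rectangles have total area at most $N_j^2\sum\alpha_j^2\le tn_j$. By Lemma 5(b), they leave at least $K^{-1/4}n_j/8$ requests of level $j$ uncovered.

The rectangle of any other piece has area at most $1+K^{-1/2}\alpha_j^{3/2}N_j^2$. There are at most $12Z$ pieces, so these rectangles cover at most $12Z+tK^{-1/2}n_j$ requests. Adding (4) and using $n_j\ge2GK^5$, we account for only $O(J^2K^{-1}+JK^{-1/2})\,n_j$ of the uncovered requests. For large $K$ this is less than $K^{-1/4}n_j/8$, a contradiction. □

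**Proposition 5.** For every $k$ and every sufficiently large $Q$, there is an instance with unit demands and no time windows for which

$$\frac{z^*}{z_2^{\rm all}}=\Theta(\log^2Q),\qquad\frac{z_1}{z_2^{\rm all}}=\Theta(\log Q),\qquad\frac{z^*}{z_1}=\Theta(\log Q).$$

The implied constants are absolute. No instance with unit demands and no time windows has a larger order for any of these ratios.

**Proof.** Pad the instance of Section 5.2. The result is loose, as there are no time windows and $Q\ge4$. Lemma 6 and Proposition 3 give $z_2^{\rm all}=O(Z_0)$, while Lemma 7 gives $z^*=\Omega(J^2Z_0)$. Since $J=\Theta(\log Q)$, the first ratio is $\Omega(\log^2Q)$.

The first ratio is the product of the other two. By Proposition 2, each of these is $O(\log Q)$ on every instance with unit demands and no time windows. Both must therefore be $\Omega(\log Q)$ here. □

## 6 Conclusions

For symmetric metric costs, we have determined the order of the worst-case loss from replacing elementary pricing by non-elementary pricing with the cuts of Røpke and Cordeau. With time windows the loss is linear in the number of requests. Without them it is logarithmic in the number of requests on board, and the subtour inequalities already achieve this order. The loss multiplies the integrality gap of the elementary relaxation, giving $\Theta(\log^2Q)$ in place of $\Theta(\log Q)$ for unit demands.

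These are worst-case statements, and they do not conflict with the small differences observed on benchmark instances. The metrics in Section 5 are not Euclidean, and the instances of Proposition 5 have a number of requests that is enormous compared with $Q$. Without time windows, we have not determined the worst-case ratios in the plane or as functions of $n$. Our lower bounds also do not cover *ng*-routes or cuts other than those of Section 2.3.
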